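# The Worst Case of Cross-Prompt Annotation under Monotone Annotators: A Square Law and Sharp Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

Sun, Shen and Ton (2024) showed that comparing responses to different prompts does not lower preference-label accuracy, provided that the annotator's accuracy is concave in the reward gap and rewards follow a symmetric unimodal location-scale family. Their general annotation model asks only that accuracy be monotone in the gap. We study what survives in that model when reward distributions are arbitrary.

Let $a$ and $c$ be the annotator's advantages over guessing under same-prompt and cross-prompt sampling. We prove the square law $c\ge\frac34a^2$, which is attained for every $a\le\frac13$. We determine the worst cross-prompt accuracy exactly for every same-prompt accuracy up to 75.69%. Over all accuracies, the largest possible loss is an explicit constant, about 15.03 percentage points. As the same-prompt error rate $\varepsilon$ tends to zero, the worst cross-prompt error rate is $2\varepsilon-\frac{64\pi^2}{81}\varepsilon^3+O(\varepsilon^5)$, where the cubic coefficient comes from the sharp Nash inequality.

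## 1 Introduction

Preference data for reward modeling usually compare two responses to one prompt. Sun, Shen and Ton (2024), hereafter SST, proposed drawing the two responses from independent prompts instead. Large reward gaps are easier to judge, and pooling prompts should enlarge the gaps. Their theorem on annotation quality confirms this under assumptions on both the rewards and the annotator.

The theorem is narrower than their model of annotation, in which accuracy may be any increasing function of the gap. That model includes annotators who barely perceive small differences and reliably perceive large ones. For such annotators, a larger average gap need not give better labels. We ask how far the guarantee extends.

- **Question 1: *Which hypotheses of the guarantee are needed?*** Section 2 shows, by a classical kernel argument, that the hypothesis on rewards can be removed. Concavity cannot simply be removed, even for Gaussian rewards.
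- **Question 2: *How much accuracy can be lost under monotonicity alone?*** Section 3 gives a sharp square law, the exact trade-off at moderate accuracy, and the largest possible loss.
- **Question 3: *What happens when same-prompt labels are almost perfect?*** Section 4 finds the worst error rate through third order.

Our contributions hold for all monotone annotators and all reward distributions.

1. We prove that cross-prompt sampling at worst squares the annotator's advantage, with optimal constant $3/4$ (Theorem 5).
2. We find the exact worst case up to same-prompt accuracy 75.69%, and the exact maximal loss over all accuracies (Theorem 6).
3. We show that the number of labels needed to distinguish a reward from its negative can grow quadratically under cross-prompt sampling, and no faster (Corollary 7).
4. We prove a nonasymptotic bound for accurate annotators whose linear and cubic coefficients are both optimal (Theorem 8).

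## 2 Revisiting the Guarantee for Cross-Prompt Annotation

### 2.1 Annotators, Populations and Advantages

A *population* consists of a random prompt $x$ and the law $\mu_x$ of the reward of a response to $x$. The pooled reward law is $\bar\mu=\mathbb E\mu_x$. We use the annotation model of SST.

**Assumption 1 (Monotone annotator).** A comparison with absolute reward gap $d$ is labeled correctly with probability $\xi(d)$, where $\xi:[0,\infty)\to[\frac12,1]$ is nondecreasing.

**Definition 2 (Quality and advantage).** Let
$$Q_{\rm same}=\mathbb E_x\iint\xi(|r-r'|)\,\mu_x(dr)\,\mu_x(dr'),\qquad Q_{\rm cross}=\iint\xi(|r-r'|)\,\bar\mu(dr)\,\bar\mu(dr').$$
The *advantages* are $a=2Q_{\rm same}-1$ and $c=2Q_{\rm cross}-1$. We write $\Gamma(a)$ for the infimum of $c$ over all populations and monotone annotators with same-prompt advantage $a$.

A central role is played by the *threshold annotator*
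$$\xi_0(d)=\tfrac12+\tfrac12\mathbf 1\{d\ge1\}.$$
It guesses below a just-noticeable difference and is correct otherwise, as in the semiorders of Luce (1956).

### 2.2 What Concavity Provides

SST prove $c\ge a$ for differentiable concave $\xi$ and symmetric unimodal location-scale rewards. The following criterion is an instance of the theory of negative definite kernels (Schoenberg, 1938; Buja et al., 1994). We include it as background.

**Proposition 3 (When nothing is lost).** *An annotator satisfies $c\ge a$ for every population if and only if*
$$\sum_{i,j}z_iz_j\,\xi(|r_i-r_j|)\le0$$
*for all finite real sequences $(r_i)$ and $(z_i)$ with $\sum_iz_i=0$.*

The proof is in Appendix A. By Pólya's criterion for characteristic functions, every continuous concave annotator qualifies. The SST theorem therefore needs no assumption on the rewards.

The Weibull annotator $\xi(d)=1-\frac12e^{-d^\alpha}$ qualifies exactly when $0<\alpha\le2$. In that range $e^{-|d|^\alpha}$ is a characteristic function. For $\alpha>2$, the weights $(1,-2,1)$ at $(-\epsilon,0,\epsilon)$ violate the criterion for small $\epsilon$.

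**Example 4 (Gaussian rewards do not prevent a loss).** Take $\xi_0$ and $\mu_x=\mathcal N(0,v_x)$, with $v_x\in(0,\frac16)$ not almost surely constant. The advantage on prompts $x,x'$ is $H(v_x+v_{x'})$, where $H(v)=2\Phi(-v^{-1/2})$ and $\Phi$ is the normal distribution function. The derivative $H'$ is proportional to $v^{-3/2}e^{-1/(2v)}$, which increases on $(0,\frac13)$. Strict convexity gives $c<a$.

> **Takeaway.** Whether the guarantee holds for all rewards depends on a kernel property of the annotator. Monotonicity does not imply that property.

## 3 The Worst Case at Moderate Annotation Quality

### 3.1 A Square Law

Let $x$ be uniform on $[0,1]$. Give a response reward $x-1$ with probability $x$, and reward $x$ otherwise. For the threshold annotator,
$$a=\int_0^12x(1-x)\,dx=\frac13,\qquad c=2\iint_{x<x'}x(1-x')\,dx\,dx'=\frac1{12}.$$
Accuracy falls from $2/3$ to $13/24$. No population with the same starting accuracy does worse.

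**Theorem 5 (Square law).** *For every population and every monotone annotator,*
$$c\ge\tfrac34a^2.$$
*For every $a\in[0,\frac13]$, equality is attained by some population with the threshold annotator.*

### 3.2 The Exact Trade-off and the Largest Loss

Beyond $a=\frac13$, the worst populations use three reward levels per prompt, and the trade-off stops being quadratic. For $q\in[1,3]$, define
$$P(q)=q-1+\frac{\pi}{\sqrt3}-\sqrt3\arctan\frac q{\sqrt3},$$
$$a(q)=\frac{q^3+5}{12P(q)}-\frac{q^2-1}8,\qquad c(q)=\frac12-\frac{q^2+3}{8P(q)}+\frac{q^3+5}{24P(q)^2}.\tag{1}$$
The function $P$ increases from $\pi/(2\sqrt3)$ to $2$. Let $q_1\approx1.3039$ solve $P(q_1)=1$, and put $a_1=a(q_1)\approx0.5139$.

**Theorem 6 (Exact worst case).**

1. *As $q$ ranges over $[q_1,3]$, $a(q)$ ranges over $[\frac13,a_1]$, and $\Gamma(a(q))=c(q)$. The infimum is attained.*
2. *For every population and every monotone annotator,*
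$$Q_{\rm same}-Q_{\rm cross}\le\frac{q_1^3+5}{48}\approx0.1503,$$
*and equality is attained.*

| Same-prompt accuracy | Worst cross-prompt accuracy | Source |
|---|---|---|
| 60.00% | 51.50% | Theorem 5 |
| 66.67% | 54.17% | Theorem 5 |
| 72.00% | 57.41% | Theorem 6, $q=2$ |
| 75.69% | 60.66% | Theorem 6, $q=q_1$ |

The difficulty is that $c$ is a nonconvex function of the population. The proof in Appendices C and D removes this nonconvexity in two steps. First, the optimality conditions for a putative counterexample force every prompt to have at most three reward levels, with probabilities in a particular region. Second, on that region $c$ dominates a convex quadratic form, which we minimize with an explicit dual certificate.

**Remark (Smooth annotators).** The threshold annotator is the pointwise limit of $\frac12+\frac12\sigma(n(d-1)+\sqrt n)$, where $\sigma$ is the logistic function. By dominated convergence, our constants remain optimal among smooth, strictly increasing annotators.

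### 3.3 A Consequence for the Number of Labels

Suppose a learner knows the annotator and knows the reward function up to sign. It observes independent labeled comparisons, with ties labeled by a fair coin. Let $n_{\rm same}$ and $n_{\rm cross}$ be the numbers of comparisons needed under the two designs to identify the sign, with error probability at most $1/4$ for either sign.

**Corollary 7 (Quadratic cost in labels).** *There is a universal constant $C$ such that $n_{\rm cross}\le Cn_{\rm same}^2$ for every population and monotone annotator. For the extremal populations of Theorem 5 with $0<a\le\frac13$, we have $n_{\rm same}=\Theta(a^{-1})$ and $n_{\rm cross}=\Theta(a^{-2})$.*

> **Takeaway.** Under monotonicity alone, cross-prompt sampling can square a small advantage and can cost fifteen points of accuracy. It cannot do worse than Theorems 5 and 6 allow.

## 4 The Worst Case for Nearly Perfect Annotation

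When $a$ is close to one, the error rate is the natural quantity to bound. Put $\kappa=16\pi^2/81$.

**Theorem 8 (Error doubling with a sharp correction).** *For every population and every monotone annotator, the loss $\Delta=a-c$ satisfies*
$$\Delta+\kappa\Delta^3\le1-a.\tag{2}$$
*Moreover, as $p\downarrow0$,*
$$\Gamma(1-p)=1-2p+\kappa p^3+O(p^5).$$

Setting $p=2\varepsilon$ gives the error rate stated in the abstract. The proof is in Appendix B. It encodes a population as a single density on the line and applies Nash's inequality to a smoothing of that density.

> **Takeaway.** Cross-prompt sampling can almost double a small error rate. In the worst case it falls short of doubling by a cubic term.

## 5 Related Work

### 5.1 Choosing Pairs for Preference Annotation

Yin et al. (2024) use comparisons across prompts in direct alignment. SST introduced the annotation-quality question studied here. Han, Goyal and Ma (2026) study which pairs to compare through information matrices, and Pukdee, Balcan and Ravikumar (2026) study reward learning from best-of-$N$ preference data. Our results concern label accuracy and require no parametric model of the reward or the annotator.

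### 5.2 Distribution-Free Small-Ball Inequalities

For the threshold annotator, our problem compares small-ball probabilities for conditionally independent and fully independent samples. This places it near the 123 theorem of Alon and Yuster (1995) and its extensions (Dong, Li and Li, 2015; Li and Madiman, 2019; Bellec and Fritz, 2024).

The closest result is due to Siegmund-Schultze and von Weizsäcker (2007). For i.i.d. real variables, they prove
$$\Pr(|Z+Z'|\le1)<2\Pr(|Z-Z'|\le1).$$
Apply this to the equal mixture of the laws of $T+R$ and $-T-R'$, with $T$ large and $R,R'$ rewards from two prompts. Averaging over prompts yields $1-c\le2(1-a)$. The leading factor two in Theorem 8 is therefore theirs.

That linear bound is the best earlier bound we know for this problem. It says nothing when $a\le\frac12$, which is almost the whole range where we find the exact answer. Theorem 8 supplies its optimal next term.

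### 5.3 Tools Used in the Proofs

The mass-shifting step in Lemma 9 is that of Motzkin and Straus (1965). The certificate in Lemma 13 uses the mixed-derivative argument familiar from one-dimensional optimal transport. The sharp one-dimensional Nash inequality is due to Sz.-Nagy (1941); see Carlen and Loss (1993) for all dimensions.

**Concluding remark on scope.** For $a_1<a<1$ we give bounds and an expansion at $a=1$, but no exact formula for $\Gamma$. Our extremal reward laws are discrete, so the constants need not be optimal within a location-scale family. The logistic annotator in the SST experiments is concave on $[0,\infty)$ and falls under Proposition 3, so our examples do not conflict with those experiments.

## Appendix A. Reductions

For the threshold annotator, write
$$D(\mu,\nu)=\iint\mathbf 1\{|r-r'|\ge1\}\,\mu(dr)\,\nu(dr').$$
Then $a=\mathbb ED(\mu_x,\mu_x)$ and $c=D(\bar\mu,\bar\mu)$.

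A population is *finite* if it has finitely many prompts, each with a finitely supported reward law. A finitely supported law is *separated* if its atoms are at mutual distance at least one. A separated law with weights $w_j$ has $D(\mu,\mu)=1-\sum_jw_j^2$.

**Lemma 9.**

1. *For any annotator and population, $(a,c)$ is a limit of the values of finite populations.*
2. *For $\xi_0$, any finite population can be replaced by a finite population of separated laws with the same $\bar\mu$, $a$ and $c$.*
3. *Let $G$ be continuous and convex on $[0,1]$, with $G(0)\le0$ and $G(1)\le1$. If $c\ge G(a)$ for $\xi_0$ and every population, then the same holds for every monotone annotator.*

*Proof.* (1) Sample $K$ prompts and $K$ rewards from each, and form the empirical population. Its two advantages have means $a+O(1/K)$ and $c+O(1/K)$. Both have variance $O(1/K)$, since they are bounded averages of functions of one or two independent blocks. They therefore converge in probability to $a$ and $c$.

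(2) Suppose $\mu_x$ has distinct atoms $u,v$ with $|u-v|<1$. Then $D(\delta_u-\delta_v,\delta_u-\delta_v)=0$, so $D(\mu,\mu)$ is affine as mass moves between $u$ and $v$. Write $\mu_x$ as a convex combination of the two endpoints of this segment, and split the prompt accordingly. This preserves $\bar\mu$ and $a$, and each new law has fewer atoms. Repeat until all laws are separated.

(3) Rescaling the rewards gives the inequality when $2\xi-1=\mathbf 1\{d\ge d_0\}$ with $d_0>0$. Monotone limits give it for $\mathbf 1\{d>d_0\}$ with $d_0\ge0$. The endpoint conditions on $G$ cover the constants $0$ and $1$. In general,
$$2\xi(d)-1=\int_0^1\mathbf 1\{2\xi(d)-1>y\}\,dy$$
is an average of these functions. Both advantages are linear in $2\xi-1$, so Jensen's inequality completes the proof. ∎

**Proof of Proposition 3.** Expanding the product gives
$$Q_{\rm same}-Q_{\rm cross}=\mathbb E_x\iint\xi(|r-r'|)\,(\mu_x-\bar\mu)(dr)\,(\mu_x-\bar\mu)(dr').$$
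This proves sufficiency for finite populations, and Lemma 9(1) extends it to all populations. Conversely, any nonzero finitely supported signed measure of total mass zero is a multiple of $\mu_1-\mu_2$ for two probability laws. Apply the identity to two equally likely prompts with these laws. ∎

## Appendix B. Proof of Theorem 8

We use the sharp Nash inequality (Sz.-Nagy, 1941; Carlen and Loss, 1993). For $u\in H^1(\mathbb R)\cap L^1(\mathbb R)$,
$$\|u\|_2^6\le\frac{27}{16\pi^2}\,\|u'\|_2^2\,\|u\|_1^4.\tag{3}$$
For $f\in L^2(\mathbb R)$, define
$$\mathcal E(f)=\frac12\int_{-1}^1\|f(\cdot+y)-f\|_2^2\,dy=2\|f\|_2^2-\iint_{|s-t|<1}f(s)f(t)\,ds\,dt.$$

**Lemma 10.** *If $u=f*\mathbf 1_{[0,1]}$, then*
$$0\le\|f\|_2^2-\|u\|_2^2\le\mathcal E(f)\qquad\text{and}\qquad\mathcal E(f)\ge\tfrac13\|u'\|_2^2.$$
*If $f\in H^1$, then also $\mathcal E(f)\le\frac13\|f'\|_2^2$.*

*Proof.* The first claim follows from
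$$\|f\|_2^2-\|u\|_2^2=\frac12\int_{-1}^1(1-|y|)\,\|f(\cdot+y)-f\|_2^2\,dy.$$

As quadratic forms in $f$, the quantities $\mathcal E(f)$ and $\|u'\|_2^2$ have Fourier multipliers $2(1-\sin\omega/\omega)$ and $2(1-\cos\omega)$. The second claim thus reduces to $3\sin\omega/\omega\le2+\cos\omega$. This holds because $\omega-3\sin\omega/(2+\cos\omega)$ vanishes at zero and has derivative $(1-\cos\omega)^2/(2+\cos\omega)^2\ge0$.

The last claim follows from $\|f(\cdot+y)-f\|_2\le|y|\,\|f'\|_2$. ∎

### B.1 The Inequality

Let $\Lambda$ be the inverse of $y\mapsto y+\kappa y^3$ on $[0,\infty)$. Inequality (2) says that $c\ge a-\Lambda(1-a)$, and this bound is convex in $a$. By Lemma 9, it suffices to treat $\xi_0$ and finitely many separated laws. By rational approximation and duplication of prompts, we may assume there are $K$ equally likely prompts.

List the atoms of all prompts in nondecreasing order of reward. Let $z_i$ be the probability of the $i$th atom within its own prompt. If atoms $i\le j$ are at distance less than one, then atoms $i,i+1,\dots,j$ belong to different prompts. Hence $j-i\le K-1$.

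Define $f=z_i$ on $[(i-1)/K,i/K)$, and $f=0$ outside these intervals. With $p=1-a$, we have $\int f=1$ and $\|f\|_2^2=p$. Moreover,
$$1-c\le\frac1{K^2}\sum_{|i-j|<K}z_iz_j\le\iint_{|s-t|<1}f(s)f(t)\,ds\,dt=2p-\mathcal E(f).$$
Thus $\Delta\le p-\mathcal E(f)$.

We may assume $\Delta>0$. The function $u=f*\mathbf 1_{[0,1]}$ has $\|u\|_1=1$, and Lemma 10 gives $\|u\|_2^2\ge p-\mathcal E(f)\ge\Delta$. By Lemma 10 and (3),
$$p-\Delta\ge\mathcal E(f)\ge\tfrac13\|u'\|_2^2\ge\kappa\|u\|_2^6\ge\kappa\Delta^3.$$
This proves (2). Since $\Lambda(p)=p-\kappa p^3+O(p^5)$, it also proves the lower bound on $\Gamma(1-p)$.

### B.2 Matching Populations

For real $L\ge1$, let
$$v_L(s)=\frac{1+\cos(\pi s/L)}{2L}\,\mathbf 1\{|s|\le L\},\qquad f=v_L*\mathbf 1_{[0,1]}.$$
Direct integration gives $\|v_L\|_2^2=3/(4L)$ and $\frac13\|v_L'\|_2^2=\kappa\|v_L\|_2^6$. Also $\sum_{j\in\mathbb Z}f(x+j)=1$ for every $x$.

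Take $x$ uniform on $[0,1)$ and $\mu_x=\sum_jf(x+j)\,\delta_{x+j}$. Then $\bar\mu$ has density $f$. For the threshold annotator,
$$p=1-a=\|f\|_2^2,\qquad c=1-2p+\mathcal E(f).$$
Lemma 10 gives $p=3/(4L)+O(L^{-3})$ and
$$\mathcal E(f)\le\tfrac13\|f'\|_2^2\le\tfrac13\|v_L'\|_2^2=\kappa p^3+O(p^5).$$
Since $p$ is continuous in $L$ and tends to zero, it takes every sufficiently small positive value. ∎

## Appendix C. Populations with Three Reward Levels

Throughout this appendix the annotator is $\xi_0$.

Consider a law with masses $w=(l,m,h)$ at points $r_1<r_2<r_3$ whose consecutive gaps are at least one. We require $m>0$ and allow $l$ or $h$ to vanish. Put
$$s=l/m,\qquad t=h/m,\qquad e(w)=1-l^2-m^2-h^2.$$
Let $\Omega$ be the set of such probability vectors that satisfy
$$s+t+2st\le1,\qquad\text{equivalently}\qquad l+h\le l^2+m^2+h^2.\tag{4}$$
We identify $w$ with $(s,t)$. In these coordinates, $\Omega\subset[0,1]^2$ is closed under decreasing either coordinate.

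An *$\Omega$-population* is one whose prompts all have this form with $w\in\Omega$. If $\Pi$ is the law of $w$, then $a=\int e\,d\Pi$.

### C.1 A Convex Lower Bound

Define a kernel on $\Omega$, extended bilinearly to measures, by
$$k(w,w')=mm'\big[\min(s,s')+\min(t,t')+st'+ts'\big].$$

**Lemma 11.** *The kernel $k$ is positive semidefinite, and every $\Omega$-population satisfies $c\ge k(\Pi,\Pi)$.*

*Proof.* Let $\beta(s,s')=\min(s,s')-ss'$, the covariance of the Brownian bridge. Then
$$k(w,w')=mm'\big[\beta(s,s')+\beta(t,t')+(s+t)(s'+t')\big],$$
which is positive semidefinite.

Take two prompts with laws $\mu,\mu'$, and assume by symmetry that $r_2\le r_2'$. The pairs $(r_1,r_2')$, $(r_2,r_3')$ and $(r_1,r_3')$ have gaps at least one.

If $r_3-r_1'\ge1$, the pair $(r_3,r_1')$ contributes a further $hl'$ to $D(\mu,\mu')$. Otherwise $r_1'>r_2$, so the pair $(r_2,r_2')$ contributes $mm'\ge hl'$. In either case,
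$$D(\mu,\mu')\ge lm'+mh'+lh'+hl'=mm'(s+t'+st'+ts')\ge k(w,w').\tag{5}$$
Averaging over both prompts proves the claim. ∎

Both inequalities in (5) are equalities when all consecutive gaps equal one, $0<r_2'-r_2<1$, $s\le s'$ and $t\ge t'$.

### C.2 The Extremal Populations

Let $P_*=\pi/(2\sqrt3)$. For each $P\ge P_*$ we construct a path $w(\tau)$ on $|\tau|\le P/2$. We describe it for $\tau\ge0$, and obtain $w(-\tau)$ by exchanging $l$ and $h$. Dots denote derivatives in $\tau$.

**Case $P\ge2$.** The path rests at $(0,1,0)$ until time $P/2-1$. It then moves along the edge $h=0$, with $\dot l=\frac12$, until it reaches $(\frac12,\frac12,0)$.

**Case $P=P(q)$ with $1\le q<3$.** Put $\rho^2=(q^2+3)/12$ with $\rho>0$, and $\theta=2\tau/\sqrt3$. The path first follows the arc
$$m=\rho\cos\theta,\qquad l-h=\sqrt3\,\rho\sin\theta,\qquad 0\le\theta\le\frac\pi3-\arctan\frac q{\sqrt3}.$$
The arc ends at $\big(\frac{3-q}4,\frac{1+q}4,0\big)$. The path then follows the edge $h=0$, with $\dot l=\frac12$, to $(\frac12,\frac12,0)$. This takes a further time $(q-1)/2$, so the total time is $P(q)/2$.

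Let $\Pi_P$ be the law of $w(\tau)$ for uniform $\tau$. Realize it as a population by giving prompt $\tau$ the rewards $\tau/P-1$, $\tau/P$ and $\tau/P+1$, with probabilities $w(\tau)$. Write $a_P,c_P$ for its advantages.

**Lemma 12.** *The path lies in $\Omega$ and runs from $(s,t)=(0,1)$ to $(1,0)$. Along it, $s$ is nondecreasing, $t$ is nonincreasing, and $s$ is strictly increasing wherever it is positive. Moreover, $c_P=k(\Pi_P,\Pi_P)$, and whenever $s(\tau)>0$,*
$$\int_\tau^{P/2}m(\tau')\,d\tau'=(m^2+mh+h^2)(\tau)-\tfrac14.\tag{6}$$

*Proof.* The claims about $\Omega$ and monotonicity are immediate on the edges. On the full arc, including negative $\theta$,
$$2s=\frac{\sec\theta}\rho-1+\sqrt3\tan\theta,\qquad 2t=\frac{\sec\theta}\rho-1-\sqrt3\tan\theta.$$
Since $|\sin\theta|\le\frac12<\sqrt3\rho$, the first expression strictly increases and the second strictly decreases. They vanish at the left and right ends of the arc respectively, so both are nonnegative. On the arc we also have
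$$l^2+m^2+h^2-l-h=\frac{3\rho^2-1}2=\frac{q^2-1}8\ge0,\tag{7}$$
which gives (4). The equality case of (5) now applies to almost every pair of prompts, so $c_P=k(\Pi_P,\Pi_P)$.

On the arc, $\dot m=-\frac23(l-h)$ and $\dot h=\frac13(l-h)-m$. Substitution gives
$$\frac d{d\tau}(m^2+mh+h^2)=-m(l+m+h)=-m.$$
The same derivative is $-m$ on the final edge, where $h=0$ and $\dot m=-\frac12$. Integrating to the endpoint proves (6). ∎

### C.3 The Dual Certificate

Fix $P\ge P_*$. Put
$$\lambda=1/P,\qquad\bar h=\int h\,d\Pi_P=\int l\,d\Pi_P,\qquad\gamma=2\bar h-\lambda/2.$$

**Lemma 13.** *For every $w\in\Omega$,*
$$2k(w,\Pi_P)-\lambda e(w)\ge\gamma,\tag{8}$$
*with equality on the path. Consequently $2c_P-\lambda a_P=\gamma$, and every $\Omega$-population satisfies*
$$c\ge c_P+\frac{a-a_P}P.\tag{9}$$

*Proof.* Define
$$U(s)=\int m'\min(s,s')\,\Pi_P(dw')+s\bar h,\qquad\psi(s,t)=\frac{2(s+t+st)}{1+s+t}.$$
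By the symmetry of the path, $k(w,\Pi_P)=m[U(s)+U(t)]$. Also $e(w)=m\psi(s,t)$ and $1/m=1+s+t$. So (8) is equivalent to $W\ge0$ on $\Omega$, where
$$W(s,t)=2U(s)+2U(t)-\lambda\psi(s,t)-\gamma(1+s+t).$$

Differentiation gives
$$\psi_s=\frac{2(1+t+t^2)}{(1+s+t)^2}=2(m^2+mh+h^2),\qquad\psi_{st}=\frac{2(s+t+2st-1)}{(1+s+t)^3}.$$
By (4), we have $\psi_{st}\le0$ on $\Omega$.

For $s\in(0,1]$, let $(s,T(s))$ be the point of the path with first coordinate $s$. Since $U'(s)=\int m'\mathbf 1\{s'>s\}\,d\Pi_P+\bar h$, identity (6) gives $2U'(s)=\lambda\psi_s(s,T(s))+\gamma$. Therefore
$$W_s(s,t)=\lambda\big[\psi_s(s,T(s))-\psi_s(s,t)\big].\tag{10}$$

On the path, $W_s=0$ wherever $s>0$. By symmetry, $W_t=0$ wherever $t>0$. A coordinate is constant on the part of the path where it vanishes, so $W$ is constant along the path. Its value there is
$$W(1,0)=4\bar h-\lambda-2\gamma=0.$$

Now take any $(s,t)\in\Omega$, and choose a point $(s_0,t)$ of the path at the same height. Let $s'$ lie strictly between $s_0$ and $s$. The vertical segment from $(s',t)$ to $(s',T(s'))$ lies in $\Omega$, because both endpoints do.

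If $s'>s_0$, then $T(s')\le t$, and (10) gives $W_s(s',t)\ge0$. If $s'<s_0$, then $T(s')\ge t$, and (10) gives $W_s(s',t)\le0$. In both cases $W(s,t)\ge W(s_0,t)=0$. This proves (8).

Integrating (8) against $\Pi_P$ gives $2c_P-\lambda a_P=\gamma$. Finally, Lemma 11 and (8) give
$$c\ge k(\Pi,\Pi)\ge2k(\Pi,\Pi_P)-c_P\ge\lambda a+\gamma-c_P=c_P+\lambda(a-a_P).\qquad∎$$

### C.4 Evaluating the Curve

For $P\ge2$, integration along the edges gives $a_P=2/(3P)$ and $\bar h=1/(4P)$. Hence $\gamma=0$ and
$$c_P=\frac1{3P^2}=\frac34a_P^2.\tag{11}$$

For $P=P(q)$, the full arc lasts for time $P-q+1$. On it, $\frac d{d\tau}(l-h)=2m$, so the integral of $m$ over the arc is $(3-q)/4$. By (7), $e=m-(q^2-1)/8$ there. Adding the two edges gives
$$Pa_P=\frac{3-q}4-\frac{q^2-1}8(P-q+1)+\frac{q-1}2-\frac{(q-1)^3}{24}=\frac{q^3+5}{12}-\frac{q^2-1}8P,$$
$$P\int m\,d\Pi_P=\frac{3-q}4+\frac{(1+q)^2}8-\frac12=\frac{q^2+3}8.$$
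Since $2\bar h=1-\int m\,d\Pi_P$, we obtain
$$\gamma=1-\frac{q^2+7}{8P}.\tag{12}$$
Together with $2c_P=\gamma+a_P/P$, these formulas show that $(a_P,c_P)=(a(q),c(q))$, as defined in (1).

Using $P'(q)=q^2/(q^2+3)$, we find
$$a'(q)=\frac q{4P^2}\left[qP-P^2-\frac{q(q^3+5)}{3(q^2+3)}\right]<0.$$
The sign follows from $qP-P^2\le q^2/4$ and $q^3-9q+20>0$. Thus $a_P$ decreases continuously and strictly from $a_*=\sqrt3/\pi$ to $0$ as $P$ runs over $[P_*,\infty)$.

Define $F$ on $[0,a_*]$ by $F(a_P)=c_P$ and $F(0)=0$. Applying (9) to the extremal populations themselves shows that the slope of the chord between $a_P$ and $a_{P'}$ lies between $1/P$ and $1/P'$. Hence $F$ is convex and continuously differentiable, with $F'(a_P)=1/P$.

We also have
$$F(a)\ge\tfrac34a^2\qquad(0\le a\le a_*).\tag{13}$$
Indeed, (8) with $P=2$ gives $k(\Pi,\Pi_2)\ge a/4$, while $k(\Pi_2,\Pi_2)=1/12$. The Cauchy–Schwarz inequality gives $k(\Pi,\Pi)\ge\frac34a^2$. Taking $\Pi=\Pi_P$ proves (13).

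## Appendix D. Proofs of the Results in Section 3

### D.1 Reduction to Three Reward Levels

Put $C_*=a_*/(1-a_*)$, and define
$$G(a)=\begin{cases}F(a),&0\le a\le a_*,\\[2pt] \frac12-C_*(1-a)^2,&a_*\le a\le1.\end{cases}$$
At $a_*$, both pieces have value $\frac12-a_*+a_*^2$ and slope $2a_*=1/P_*$. So $G$ is continuously differentiable and nondecreasing. It also satisfies
$$2-2G(a)-(1-a)G'(a)\ge1.\tag{14}$$
To check (14), note that the left side equals $2$ at $a=0$ and equals $1$ on $[a_*,1]$. At $a=a_P$ it equals $2-1/P-\gamma$. This is $2-1/P$ when $P\ge2$, and it is $1+(q^2-1)/(8P)$ otherwise, by (12).

**Proposition 14.** *For the threshold annotator, every population satisfies $c\ge G(a)$.*

*Proof.* Suppose not. By Lemma 9(1), some population with rewards in a finite set $S$ has $c<G(a)$. Minimize $c-G(a)$ over all populations with rewards in $S$.

The pair $(\bar\mu,a)$ ranges over the convex hull of the compact set $\{(\mu,D(\mu,\mu))\}$, where $\mu$ runs over laws on $S$. So the minimum is attained by a finite population. By Lemma 9(2), we may take its laws to be separated and its prompts to have positive probability.

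Put $\lambda=G'(a)\ge0$, and for a law $\nu$ on $S$ define
$$J(\nu)=2D(\nu,\bar\mu)-\lambda D(\nu,\nu).$$
Adding a prompt with law $\nu$ and small probability cannot decrease $c-G(a)$. Differentiating gives $J(\nu)\ge2c-\lambda a$. The average of $J(\mu_x)$ equals $2c-\lambda a$. Hence every $\mu_x$ minimizes $J$, with $J(\mu_x)=2c-\lambda a$.

Fix a prompt with atoms $r_1<\dots<r_n$ and positive weights $w_j$. Put
$$p_x=\sum_jw_j^2,\qquad b_j=\bar\mu\big((r_j-1,r_j+1)\big).$$
Then $J(\mu_x)=2-2\sum_jw_jb_j-\lambda+\lambda p_x$. Stationarity in the weights gives a constant $g$ with $b_j=\lambda w_j+g$ for all $j$. Substituting this, and using $c<G(a)$ and (14), we get
$$\lambda p_x+2g=2-2c-\lambda(1-a)>1.$$

If $|i-j|\ge2$, the intervals defining $b_i$ and $b_j$ are disjoint. Therefore
$$\lambda(w_i+w_j)+2g=b_i+b_j\le1<\lambda p_x+2g,$$
which forces
$$w_i+w_j<p_x\le\max_{j'} w_{j'}\qquad\text{whenever }|i-j|\ge2.$$

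A heaviest atom must therefore be adjacent in the list to every other atom. So $n\le3$. If $n=3$, the middle atom is heaviest and $w_1+w_3<p_x$, which gives (4). If $n\le2$, designate a heaviest atom as the middle one and add atoms of mass zero. Then $st=0$ and $s+t\le1$, so (4) holds again.

The minimizer is thus an $\Omega$-population, and (9) applies. If $0<a\le a_*$, choose $P$ with $a_P=a$ to obtain $c\ge G(a)$. If $a>a_*$, choose $P=P_*$. Then (9) bounds $c$ below by the tangent to $G$ at $a_*$, which lies above the concave piece of $G$. If $a=0$, then $c\ge0=G(0)$. Each case contradicts $c<G(a)$. ∎

### D.2 Proof of Theorem 6

Put
$$\Delta_*=a(q_1)-c(q_1)=\frac{q_1^3+5}{24}.$$
Since $P(1.303)<0.9998$, we have $q_1>1.303$ and $\Delta_*>0.3005$.

We first show that $a-c\le\Delta_*$ for the threshold annotator. Write $p=1-a$, and consider three ranges.

- **$a\le a_*$.** The function $F$ is convex and $F'(a_1)=1$. Proposition 14 gives $a-c\le a-F(a)\le\Delta_*$.
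- **$0.352\le p\le1-a_*$.** Proposition 14 gives $a-c\le\frac12-p+C_*p^2$, which is convex in $p$. At $p=1-a_*$ this is at most $\Delta_*$, by the first range. At $p=0.352$ it is less than $0.3003$, because $C_*<1.229$.
- **$p\le0.352$.** Since $\kappa>1.949$, we have $0.3+\kappa(0.3)^3>0.352$. Inequality (2) gives $a-c<0.3$.

Now define $\widetilde F(a)=F(a)$ for $a\le a_1$, and $\widetilde F(a)=a-\Delta_*$ for $a\ge a_1$. This function is continuous and convex, with $\widetilde F(0)=0$ and $\widetilde F(1)<1$. We have proved $c\ge\widetilde F(a)$ for the threshold annotator. Lemma 9(3) extends this to every monotone annotator.

The populations $\Pi_P$ with $P\ge1$ attain the bound, which proves part 1. Convexity gives $\widetilde F(a)\ge a-\Delta_*$ for all $a$, with equality at $a_1$. Since $Q_{\rm same}-Q_{\rm cross}=(a-c)/2$, part 2 follows. ∎

### D.3 Proof of Theorem 5

For $a\le a_1$, use $c\ge F(a)$ and (13).

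For $a_1\le a\le\frac23$, the function $a-\frac34a^2$ is increasing. Hence
$$a-\tfrac34a^2\ge a_1-\tfrac34a_1^2\ge a_1-F(a_1)=\Delta_*,$$
and so $c\ge a-\Delta_*\ge\frac34a^2$.

For $a\ge\frac23$, inequality (2) gives $c\ge2a-1\ge\frac34a^2$.

Equality for $0<a\le\frac13$ follows from (11). A constant reward gives equality at $a=0$. ∎

### D.4 Proof of Corollary 7

The distribution of the compared responses does not depend on the sign of the reward. Given a gap $d$, the Hellinger affinity between the two label distributions is $1-\eta(d)$, where $\eta(0)=0$ and
$$\eta(d)=1-2\sqrt{\xi(d)(1-\xi(d))}\qquad(d>0).$$
Let $H$ be the mean of $\eta$ under a given design. The affinity for $n$ comparisons is $(1-H)^n$, so their total variation distance satisfies
$$1-(1-H)^n\le\mathrm{TV}\le\sqrt{1-(1-H)^{2n}}.$$
The required number of comparisons is therefore $\Theta(1/H)$, with universal constants.

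The function $(1+\eta)/2$ is itself a monotone annotator. Applying Theorem 5 to it gives $H_{\rm cross}\ge\frac34H_{\rm same}^2$, which proves the first claim. For $\xi_0$ we have $\eta=2\xi_0-1$, so $H_{\rm same}=a$ and $H_{\rm cross}=c$. The second claim follows from (11). ∎

## References

- N. Alon and R. Yuster (1995). The 123 theorem and its extensions. *J. Combin. Theory Ser. A* 72, 322–331.
- P. C. Bellec and T. Fritz (2024). Optimizing over iid distributions and the Beat the Average game. arXiv:2412.15179.
- A. Buja, B. F. Logan, J. A. Reeds and L. A. Shepp (1994). Inequalities and positive-definite functions arising from a problem in multidimensional scaling. *Ann. Statist.* 22.
- E. A. Carlen and M. Loss (1993). Sharp constant in Nash's inequality. *Int. Math. Res. Notices*, no. 7.
- Z. Dong, J. Li and W. V. Li (2015). A note on distribution-free symmetrization inequalities. *J. Theoret. Probab.* 28. arXiv:1401.1243.
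- J. Han, V. Goyal and W. Ma (2026). Which pairs to compare for LLM post-training? arXiv:2606.19607.
- J. Li and M. Madiman (2019). A combinatorial approach to small ball inequalities for sums and differences. *Combin. Probab. Comput.* 28. arXiv:1601.03927.
- R. D. Luce (1956). Semiorders and a theory of utility discrimination. *Econometrica* 24.
- T. S. Motzkin and E. G. Straus (1965). Maxima for graphs and a new proof of a theorem of Turán. *Canad. J. Math.* 17.
- R. Pukdee, M.-F. Balcan and P. Ravikumar (2026). Reward learning from best-of-$N$ preference data: targets, tradeoffs, and design principles. arXiv:2605.30619.
- I. J. Schoenberg (1938). Metric spaces and positive definite functions. *Trans. Amer. Math. Soc.* 44.
- R. Siegmund-Schultze and H. von Weizsäcker (2007). Level crossing probabilities I: one-dimensional random walks and symmetrization. *Adv. Math.* 208. arXiv:math/0406392.
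- H. Sun, Y. Shen and J.-F. Ton (2024). Rethinking Bradley-Terry models in preference-based reward modeling: foundations, theory, and alternatives. arXiv:2411.04991.
- B. Sz.-Nagy (1941). Über Integralungleichungen zwischen einer Funktion und ihrer Ableitung. *Acta Sci. Math. (Szeged)* 10.
- Y. Yin et al. (2024). Relative preference optimization: enhancing LLM alignment through contrasting responses across identical and diverse prompts. arXiv:2402.10958.
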